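# NONIGNORABLE NONRESPONSE WITH A PARAMETRIC CELL MODEL AND LOW-RANK ODDS: IDENTIFICATION AND EFFICIENT ESTIMATION WITHOUT AN INSTRUMENT

Claude

*Autonomous unpublished manuscript*

Let $Y$ be a bounded continuous survey variable with an unspecified distribution, and let $Z$ be an observed covariate with $s$ categories. Fang, Hong and Shao (2009) used a parametric model for $Z$ given $Y$ to gain efficiency when $Y$ is missing at random. We show that such a model can also identify nonignorable nonresponse, with no exclusion restriction and no parametric form for the effect of $Y$ on response. We assume that the $s$ nonresponse odds are bounded away from zero and are linear combinations of $r$ unknown bounded functions of $Y$. Suppose that the cell probabilities are analytic and linearly independent, and that their odds ratios determine the parameter. Then, for almost every mechanism with $r\le s-2$, the full-data law is identified and the information is nonsingular. With $r=s-1$ and at least two parameters, the information is singular. For the proportional odds model with nonzero slope and $s\ge6$, identification and nonsingularity hold for every additive logistic mechanism with distinct cell effects, including those that are missing at random. In these identified cases we construct root-$n$ asymptotically normal estimators of population and cell means, given the rank and a sufficiently accurate nonparametric regression of $Z$ on $Y$ among respondents. Within a stratum, they are efficient under equal probability sampling. A consistent bootstrap variance estimator is provided.

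**1. Introduction.** Whether a sampled unit reports its income, payroll or expenditure often depends on the amount to be reported. Let $Y$ be such a variable, $\delta$ its response indicator, and $Z\in\{1,\ldots,s\}$ a covariate, such as industry, that is always observed. Fang, Hong and Shao (2009) left the distribution $F$ of $Y$ unspecified and assumed that

$$P(Z=j\mid Y=y)=f_j(y,\beta),\qquad j=1,\ldots,s, \tag{1}$$

with an unknown $\beta\in\mathbb R^d$. Model (1) lets the cells share information. Their method also requires $Y$ to be missing at random (MAR), that is, $\delta$ must be independent of $Y$ given $Z$. The methods known to us for dropping MAR have at least one of the following limitations.

1. The effect of $Y$ on response has a parametric form. This is so in Qin, Leung and Shao (2002), and in Fang, Hong and Shao (2010), who combined (1) with a parametric response model. It is also so in Wang, Shao and Kim (2014), Shao and Wang (2016), Liu, Li and Qin (2022) and Lee, Morikawa and Kim (2026).

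2. An exclusion restriction or additional data are needed. One restriction is that $Z$ is a nonresponse instrument, or shadow variable, so that $\delta$ is independent of $Z$ given $Y$ [D'Haultfœuille (2010), Miao and Tchetgen Tchetgen (2018), Li, Miao and Tchetgen Tchetgen (2023)]. Another is that $Z$ is independent of $Y$ [Sun et al. (2018)]. Additional data may be a refreshment sample or known margins [Hirano et al. (2001), Sadinle and Reiter (2019)], or callback records [Miao, Li and Sun (2021)]. A covariate like industry is usually related to both $Y$ and response, and satisfies neither restriction.

This paper shows that model (1) offers a way around both limitations. Let $o_j(y)$ be the odds of nonresponse given $Y=y$ and $Z=j$. We assume that

$$o_j(y)=\sum_{k=1}^r B_{jk}A_k(y),\qquad j=1,\ldots,s, \tag{2}$$

where the numbers $B_{jk}$ and the functions $A_k$ are all unknown. For $r=1$ this is the additive model $\operatorname{logit}P(\delta=1\mid Y=y,Z=j)=a(y)+b_j$, with an arbitrary bounded function $a$. MAR is the case of constant $a$. A larger $r$ arises when nonresponse has $r$ unrecorded causes that follow an additive multinomial logit model. For $r=s-2$, (2) says only that the odds functions satisfy two linear relations with unknown coefficients.

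We prove three kinds of results, for a bounded continuous $Y$ and an analytic model (1) with linearly independent cell probabilities.

First, for almost every mechanism of rank $r\le s-2$, the parameter $\beta$, the distribution $F$ and the mechanism are identified with nonsingular information, provided that the odds ratios of (1) determine $\beta$. This range of $r$ is sharp when $d\ge2$. If $\beta$ is only determined by the complete data, the same conclusion holds for $2r+1\le s$.

Second, there are no exceptional functions $a$ in the proportional odds model with nonzero slope, $s\ge6$, $r=1$ and distinct $b_j$. Five categories suffice if the cutpoints are known. In particular the information is nonsingular at MAR, where even parametric selection models can be singular [Rotnitzky et al. (2000)].

Third, in these cases means can be estimated at the root-$n$ rate, and efficiently under equal probability sampling. This requires the rank to be known and the regression of $Z$ on $Y$ among respondents to be estimated uniformly consistently, with $L^2$ error $o_p(n^{-1/4})$.

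The closest identification result is Example 2 of Sun et al. (2018), which treats $r=1$ when $Z$ is independent of $Y$. Miao, Li and Sun (2021) use related algebra for two call attempts. When $Z$ is independent of $Y$, its conditional law can be read from its observed margin. Here that law is unknown and must be separated from a selection effect that also depends on both variables. Our genericity argument uses the dimension counting of Sontag (2002), and "almost every" is meant in the sense of the finite-dimensional probes of Hunt, Sauer and Yorke (1992). The estimator combines standard tools: corrected moments with sample splitting [Newey (1994), Chernozhukov et al. (2018)] and optimal weighting of sequential moments [Ai and Chen (2012)].

All results rely on (1) being correct. The number of categories is fixed, and we do not study finite sample performance.

Section 2 gives the identification results and their limits. Section 3 constructs the estimator, and Section 4 treats variance estimation. Regularity conditions and proofs are in the Appendix.

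**2. Identification.** Each stratum may have its own $F$, $\beta$ and response mechanism, so we work within one stratum and omit its index. Write $f=(f_1,\ldots,f_s)^T$ and $o=(o_1,\ldots,o_s)^T$, and let $\mathbf 1$ be the vector of ones. The symbol $\circ$ denotes the componentwise product, and quotients of vectors are also componentwise. Relations involving $y$ hold $F$-almost everywhere unless stated otherwise.

Let $\mathcal M_r$ be the set of triples $(F,\beta,o)$ with $o=BA$, where $B$ is an $s\times r$ matrix, $A$ is a bounded Borel function with values in $\mathbb R^r$, and each $o_j$ is bounded away from zero. Let $L$ be the column space of $B$, and let $V=L+\operatorname{span}(\mathbf 1)$. A point of $\mathcal M_r$ is *nondegenerate* if $\dim V=r+1$ and the components of $A$ are linearly independent in $L^2(F)$.

The law of the observed data $O=(Z,\delta,\delta Y)$ is equivalent to

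$$\mu(dy)=P(Y\in dy,\delta=1),\qquad p_j(y)=P(Z=j\mid Y=y,\delta=1),\qquad \pi_j=P(Z=j).$$

Let $w=dF/d\mu=1/P(\delta=1\mid Y=y)$. Since $p_j\,d\mu=f_j\,dF/(1+o_j)$, we have $wf/p=\mathbf 1+o$. Hence

$$w(y)\frac{f(y,\beta)}{p(y)}-\mathbf 1\in L,\qquad \int w(y)f(y,\beta)\,\mu(dy)=\pi. \tag{3}$$

The first relation confines the curve $f(y,\beta)/p(y)$ to $V$. If $r\le s-2$, this restricts $(\beta,V)$ at every $y$. Once $\beta$ and $L$ are given, with $\mathbf 1\notin L$, it also determines $w$ pointwise. Thus only finitely many unknowns remain for the second relation to fix.

We study two properties of a nondegenerate point. For $\dot\beta\in\mathbb R^d$, let $\ell_j(y)=\dot\beta^T\partial\log f_j(y,\beta)/\partial\beta$.

**(I)** If $(\beta',L',w')$ solves (3), $\dim L'\le r$, and $w'$ is bounded away from $0$ and $\infty$, then $\beta'=\beta$ and $w'=w$.

**(R)** If $\dot\beta$, an $s\times r$ matrix $\dot B$ and a bounded function $h$ satisfy

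$$(h\mathbf 1+\ell)\circ(\mathbf 1+o)-\dot BA\in L,\qquad \int(h\mathbf 1+\ell)\circ f\,dF=0, \tag{4}$$

then $\dot\beta=0$ and $h=0$.

Under (I) we also have $L'=L$, because the values of $o$ span $L$. So no other triple in $\mathcal M_r$ gives the same observed law, and $r$ is the smallest rank compatible with that law.

Equation (4) is the linearization of (3). It says that the observed-data score vanishes along a path with $dF_t=(1+th)\,dF$, $\beta_t=\beta+t\dot\beta$ and $o_t=(B+t\dot B)(A+t\dot A)$, for some bounded $\dot A$. We therefore refer to (R) as nonsingularity of the information.

We distinguish two conditions on model (1) at the true $\beta$.

- $\beta$ is *determined by the complete data* if $f(\cdot,\beta')\equiv f(\cdot,\beta)$ implies $\beta'=\beta$, and $\ell\equiv0$ implies $\dot\beta=0$.
- $\beta$ is *determined by the odds ratios* if $f_j(y,\beta')/f_j(y,\beta)\equiv u(y)b_j$ implies $\beta'=\beta$, and $\ell_j(y)\equiv u(y)+b_j$ implies $\dot\beta=0$, for any function $u$ and constants $b_j$.

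Finally, $B$ is in *general position* if every $r+1$ rows of $(\mathbf 1,B)$ are linearly independent. Almost every matrix has this property. For $r=1$ it means that the entries of $B$ are distinct.

THEOREM 1. *Assume conditions* (i) *and* (ii) *in the Appendix, and let $f_1(\cdot,\beta),\ldots,f_s(\cdot,\beta)$ be linearly independent. Suppose that $r\ge1$ and either*

(a) *$\beta$ is determined by the odds ratios and $r\le s-2$, or*

(b) *$\beta$ is determined by the complete data and $2r+1\le s$.*

*Then there are $C^\infty$ functions $g_1,\ldots,g_M$ with the following property. Take any $B$ in general position and any bounded Borel $A^0$, and put*

$$A(y)=A^0(y)+\sum_{l=1}^M\xi_lg_l(y),\qquad \xi_l\in\mathbb R^r.$$

*For Lebesgue almost every $\xi$ such that $(F,\beta,BA)\in\mathcal M_r$, this point is nondegenerate and satisfies* (I) *and* (R).

Only the true mechanism is required to be generic. The competitors in (I) range over all mechanisms of rank at most $r$.

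The multinomial logit model $f_j\propto\exp(\alpha_j+\gamma_jy)$, with $\alpha_s=\gamma_s=0$ and distinct slopes, satisfies the model conditions in (b). The conditions in (a) are satisfied, for $s\ge3$ and $\gamma\ne0$, by the proportional odds model

$$P(Z\le j\mid Y=y)=\frac{\exp(\alpha_j+\gamma y)}{1+\exp(\alpha_j+\gamma y)},\qquad \alpha_1<\cdots<\alpha_{s-1}. \tag{5}$$

The null set in Theorem 1 might contain mechanisms of special interest, such as MAR. For model (5) and $r=1$, the next result removes it.

THEOREM 2. *Assume condition* (i) *and model* (5) *with $\gamma\ne0$. Suppose that either $s\ge6$ and $\beta=(\alpha,\gamma)$, or $s\ge5$, $\alpha$ is known and $\beta=\gamma$. Then every point of $\mathcal M_1$ for which $B$ has distinct entries is nondegenerate and satisfies* (I) *and* (R).

Apart from the unbounded range of $Y$, the simulation designs of Fang, Hong and Shao (2009) satisfy these assumptions. The following result shows where identification or nonsingularity must fail.

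THEOREM 3. *Assume conditions* (i) *and* (ii).

(a) *If $\mathbf 1\in L$, then $F$ is not identified in $\mathcal M_r$, even when $\beta$ is known. Neither is $E(Y)$, unless $y$ is a linear combination of the $f_j(y,\beta)$.*

(b) *If $r=s-1$ and $d\ge2$, then* (R) *fails at every nondegenerate point.*

(c) *Suppose that for each $b\in\mathbb R^s$ some $\dot\beta$ gives $\ell(y)=u(y)\mathbf 1+b$, as in the multinomial logit model. If $2r>s$, then* (R) *fails at every nondegenerate point.*

Part (a) applies to every mechanism when $r=s$. Together with (b), it shows that the range of $r$ in Theorem 1(a) cannot be enlarged when $d\ge2$. For the multinomial logit model, (c) and Theorem 1(b) leave only $2r=s$ undecided.

Part (a) also applies when response depends on $Y$ alone. Thus identification in $\mathcal M_r$ requires a direct effect of $Z$ on response, which is exactly what a nonresponse instrument is assumed not to have.

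**3. Efficient estimation.** Let $J$ be a nonempty set of categories and $f_J=\sum_{j\in J}f_j$. We estimate $\psi=E(Y\mid Z\in J)$, which covers both cell means and the overall mean. Put $\theta=(\beta,L)$ and $\vartheta=(\theta,\psi)$, with true values $\theta_0$ and $\vartheta_0$. For a sample with normalized survey weights $\omega_i$, write $\mathbb P_ng=n^{-1}\sum_i\omega_ig(O_i)$.

The only function to be estimated is $p$, which involves respondents alone. Split the sample into two halves. For a unit in one half, $\hat p$ denotes an estimator of $p$ computed from the other half.

Let $Q$ be the orthogonal projection onto $L^\perp$, and let $\lambda=Q\mathbf 1/\|Q\mathbf 1\|^2$. Then $\lambda\in V$, $\lambda\perp L$ and $\lambda^T\mathbf 1=1$. Let the columns of $N$ be an orthonormal basis of $V^\perp$. For a candidate value $x$ of $p(y)$ and a small fixed $\varepsilon>0$, define

$$v=\frac{f(y,\beta)}{x},\qquad w=\frac1{\max(\lambda^Tv,\varepsilon)},\qquad c=N^Tv,\qquad m=w\begin{pmatrix}f\\(y-\psi)f_J\end{pmatrix}.$$

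At the true values, $w$ is the weight in (3), $c=0$, and $\int m\,d\mu=(\pi^T,0)^T$.

Let $e_Z\in\mathbb R^s$ be the indicator vector of $Z$. With $x=\hat p(Y)$, let $\tilde\theta$ minimize

$$T_n(\theta)=\{\mathbb P_n\delta\|Q(wv-\mathbf 1)\|^2\}^{1/2}+\|\mathbb P_n(\delta wf-e_Z)\|$$

over a compact set $\Theta$. Put $\tilde\psi=\mathbb P_n(\delta wf_JY)/\mathbb P_n(\delta wf_J)$, evaluated at $\tilde\theta$.

The pilot $\tilde\vartheta=(\tilde\theta,\tilde\psi)$ inherits the error of $\hat p$. We remove this error to first order by using

$$c^\dagger=\delta\{c+c_x(e_Z-x)\},\qquad m^\dagger=\delta\{m+m_x(e_Z-x)\}-\begin{pmatrix}e_Z\\0\end{pmatrix},$$

where the subscript $x$ denotes the Jacobian in $x$. Set

$$D=\frac{\partial c}{\partial\vartheta^T},\qquad \Sigma=\operatorname{diag}(x)-xx^T,\qquad \Omega=c_x\Sigma c_x^T,\qquad \Delta=\left\{m_x-\begin{pmatrix}\mathrm{Id}\\0\end{pmatrix}\right\}\Sigma c_x^T\Omega^{-1},$$

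and let $U$ be the vector obtained by stacking

$$U_1=D^T\Omega^{-1}c^\dagger,\qquad U_2=m^\dagger-\Delta c^\dagger.$$

Derivatives in $L$ are taken in one of finitely many fixed charts, on each of which $N$ is chosen smoothly. We use a chart containing a ball of fixed radius around $\tilde\theta$. The expansions for $\beta$ and $\psi$ below are the same in every chart, so we treat the chart as fixed.

At the true values, define

$$G=E\frac{\partial U_2}{\partial\vartheta^T},\qquad \Gamma=E(U_2U_2^T),\qquad K=(\mathrm{Id},\,G^T\Gamma^{-1}),\qquad S=KU,\qquad \mathcal I=E(SS^T).$$

Let $\hat K$ be $K$ with $E$ replaced by $\mathbb P_n$. Evaluating all terms at $(\tilde\vartheta,\hat p)$, define

$$\hat S=\hat KU,\qquad \hat{\mathcal I}=\hat K\,\mathbb P_n\frac{\partial U}{\partial\vartheta^T},\qquad \hat\vartheta=\tilde\vartheta-\hat{\mathcal I}^{-1}\mathbb P_n\hat S. \tag{6}$$

THEOREM 4. *Assume conditions* (i)–(v) *in the Appendix. Let $r\le s-2$, and let the true point of $\mathcal M_r$ be nondegenerate and satisfy* (I) *and* (R). *Then $\mathcal I$ is positive definite and*

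$$\sqrt n(\hat\vartheta-\vartheta_0)=-\mathcal I^{-1}\sqrt n\,\mathbb P_nS+o_p(1)\to_dN(0,\Xi),\qquad \Xi=\mathcal I^{-1}E_s(\omega^2SS^T)\mathcal I^{-1},$$

*where $E_s$ is the expectation under the sampling law. If $\omega_i\equiv1$, then $\Xi=\mathcal I^{-1}$, and $\hat\vartheta$ is regular and semiparametrically efficient in $\mathcal M_r$.*

Condition (v) is the only one that calls for smoothness of the response mechanism. It holds, for example, if $F$ has a density bounded away from $0$ and $\infty$, $A$ is Hölder continuous with exponent $a\in(1/2,1]$, and $\hat p$ consists of the weighted category proportions among respondents in about $n^{1/(2a+1)}$ equal bins of $Y$.

**4. Variance estimation by bootstrapping.** Only the last step in (6) needs to be repeated.

1. Resample $n$ units with replacement. Each unit keeps its weight and its value of $\hat S$. Let $\mathbb P_n^*$ be the resulting weighted average.
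2. Compute $\hat\vartheta^*=\tilde\vartheta-\hat{\mathcal I}^{-1}\mathbb P_n^*\hat S$.
3. Use the conditional variance $\operatorname{Var}_*(\hat\vartheta^*)$ as the variance estimate.

THEOREM 5. *Under the conditions of Theorem 4, $n\operatorname{Var}_*(\hat\vartheta^*)\to_p\Xi$. Moreover, the conditional law of $\sqrt n(\hat\vartheta^*-\hat\vartheta)$ converges weakly to $N(0,\Xi)$ in probability.*

Consider now a fixed number of independently sampled strata with known population shares $W_h$, each satisfying the conditions of Theorem 4. The superpopulation mean is estimated by $\sum_hW_h\hat\psi_h$, with variance estimator $\sum_hW_h^2\operatorname{Var}_*(\hat\psi_h^*)$. By Theorems 4 and 5, the usual normal confidence interval has asymptotically correct coverage.

## APPENDIX

REGULARITY CONDITIONS.

(i) $F$ is a continuous distribution on a compact interval $\mathcal Y$.

(ii) The parameter space $\mathcal B\subset\mathbb R^d$ is open. Each $f_j$ is positive and real analytic in $(y,\beta)$ on a neighborhood of $\mathcal Y\times\mathcal B$.

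(iii) The pairs $(\omega_i,O_i)$ are independent and identically distributed. The weights are positive and bounded, and $E_s\{\omega g(O)\}=Eg(O)$ for every bounded $g$, where $E$ is the expectation under the model.

(iv) $\Theta$ is a compact set of pairs $(\beta,L)$ with $\dim L=r$ and $\mathbf 1\notin L$, and $\theta_0$ is in its interior. Also, $0<\varepsilon<\operatorname{ess\,inf}P(\delta=1\mid Y)$.

(v) For each half sample, $\hat p$ takes values in the probability simplex, $\operatorname{ess\,sup}\|\hat p-p\|=o_p(1)$, and $\int\|\hat p-p\|^2d\mu=o_p(n^{-1/2})$.

In the proofs, primes denote competing values and never derivatives. Given a solution $(\beta',L',w')$ of (3), put $f'=f(\cdot,\beta')$, $\rho=f'/f$ and $q=w'/w$. Then

$$q\,\rho\circ(\mathbf 1+o)-\mathbf 1\in L',\qquad \int qf'\,dF=\pi=\int f\,dF. \tag{7}$$

In particular $\int q\,dF=1$. To prove (I), we must show that $\beta'=\beta$ and $q=1$.

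We first construct the functions in Theorem 1. Let $M=d+s(r+1)+1$. The support of $F$ is infinite, so by analyticity and linear independence the values of $f$ on it span $\mathbb R^s$. We can therefore choose disjoint open intervals $I_1,\ldots,I_M\subset\mathcal Y$ of positive $F$-measure such that $\det\{f(y_1),\ldots,f(y_s)\}$ has a constant nonzero sign on $I_1\times\cdots\times I_s$. Let $g_l$ be smooth, positive on $I_l$, and zero elsewhere. By multilinearity of the determinant,

$$\Big(\int fg_l\,\chi\,dF\Big)_{l=1,\ldots,s}\ \text{ is nonsingular for every bounded positive function }\chi. \tag{8}$$

Write $C=(\mathbf 1,B)$ and $\bar A=(1,A^T)^T$, so that $\mathbf 1+o=C\bar A$.

LEMMA A.1. *Let $\mathcal T$ be an open subset of a Euclidean space of dimension less than $M$. Let $\varphi(y,t)\in\mathbb R^{r+1}$ be analytic on a neighborhood of $\mathcal Y\times\mathcal T$. For almost every $\xi$, the following holds for all $t\in\mathcal T$: if $\varphi(y,t)^T\bar A(y)=0$ for $F$-almost every $y$, then $\varphi(\cdot,t)\equiv0$ on $\mathcal Y$.*

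PROOF. Let $\mathcal N$ be the set of $(\xi,y_1,\ldots,y_M)$, with $y_l\in I_l$, for which some $t$ satisfies

$$\varphi(y_l,t)\ne0,\qquad \varphi(y_l,t)^T\bar A(y_l)=0,\qquad l=1,\ldots,M.$$

This set is Borel, since it is the preimage of a $\sigma$-compact set under the Borel map to $(y_l,\bar A(y_l))_{l\le M}$.

Fix $y_1,\ldots,y_M$. At a solution, the last $r$ coordinates of $\varphi(y_l,t)$ are not all zero, because the first coordinate of $\bar A$ is $1$. So the $l$th equation has a nonzero gradient in $\xi_l$, and it involves no other block of $\xi$. The solutions $(\xi,t)$ therefore form a smooth manifold of dimension $rM+\dim\mathcal T-M<rM$. Its projection on $\xi$ is a null set. By Fubini's theorem, the section $\mathcal N_\xi$ is $F^M$-null for almost every $\xi$.

Suppose that the conclusion fails at $(\xi,t)$. Then $\varphi(\cdot,t)$ has only finitely many zeros in $\mathcal Y$. Since $F$ is continuous, $\mathcal N_\xi$ contains almost all of $I_1\times\cdots\times I_M$, and so is not null. □

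LEMMA A.2. *Let $B$ be in general position and $r+2\le s$. A diagonal matrix that maps $V$ into $V$ is a multiple of the identity.*

PROOF. Let the matrix be $\operatorname{diag}(b)$. Given $r+2$ rows, there is a nonzero $\nu\perp V$ supported on them. By general position, $\nu$ is unique up to scale and all its $r+2$ entries are nonzero. The vector $b\circ\nu$ is supported on the same rows and is also orthogonal to $V$, so it is a multiple of $\nu$. Hence $b$ is constant on any $r+2$ rows. □

PROOF OF THEOREM 1. In both cases $r+2\le s$. We discard finitely many null sets of $\xi$ in the following three steps.

**Step 1.** Reduce (I) to finitely many unknowns. Let (7) hold, and put $V'=L'+\operatorname{span}(\mathbf 1)$. For every $\nu\perp V'$ we have $(\nu\circ\rho)^TC\bar A=0$. Apply Lemma A.1 with $t=(\beta',\nu)$ and $\varphi=C^T(\nu\circ\rho)$. It gives $\rho(y)\circ V\subset V'$ for all $y\in\mathcal Y$. As $\dim V'\le r+1=\dim V$, equality holds, and $\mathbf 1\notin L'$.

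For a fixed $y_0$, the matrix $\operatorname{diag}\{\rho(y)/\rho(y_0)\}$ thus preserves $V$. By Lemma A.2,

$$\rho(y)=u(y)b$$

for a positive continuous function $u$ and a positive vector $b$. Since $\mathbf 1\in V'=b\circ V$, we can write $\mathbf 1/b=C\kappa$. Rescale $u$ and $b$ so that $\|\kappa\|=1$.

Choose $\lambda'\perp L'$ with $\lambda'^T\mathbf 1=1$, and put $\tau=(\tau_0,\ldots,\tau_r)^T=C^T(b\circ\lambda')$. Then $\tau^T\kappa=1$. Multiplying the first relation in (7) by $\lambda'^T$ gives $qu=1/(\tau^T\bar A)$. In particular, $\operatorname{ess\,inf}\tau^T\bar A>0$. The second relation in (7) becomes

$$\int\frac{f}{\tau^T\bar A}\,dF=\pi\circ C\kappa. \tag{9}$$

In case (b), $(\tau,\kappa)$ lies in the manifold $\mathcal K=\{\|\kappa\|=1,\ \tau^T\kappa=1\}$, of dimension $2r$. In case (a), the form of $\rho$ already gives $\beta'=\beta$. We may then take $b=\mathbf 1$ and $\mathcal K=\{\kappa=(1,0,\ldots,0)^T,\ \tau_0=1\}$, of dimension $r$. In both cases $\dim\mathcal K<s$.

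**Step 2.** Prove (I). Consider the open subset of $\mathbb R^{rM}\times\mathcal K$ on which $\operatorname{ess\,inf}\tau^T\bar A>0$ and $\tau_k\ne0$ for some $k\ge1$. On this set, (9) is a smooth system of $s$ equations in $(\xi,\tau,\kappa)$, and its right side does not depend on $\xi$. Its Jacobian with respect to $(\xi_{1k},\ldots,\xi_{sk})$ is

$$-\tau_k\Big(\int\frac{fg_l}{(\tau^T\bar A)^2}\,dF\Big)_{l=1,\ldots,s},$$

which is nonsingular by (8). The solutions form a manifold of dimension $rM+\dim\mathcal K-s<rM$, whose projection on $\xi$ is null.

Outside this null set, (9) forces $\tau_1=\cdots=\tau_r=0$. Then (9) shows that $C\kappa$, and hence $b$, is a constant vector. Since $f$ and $f'$ both sum to one, $\rho\equiv\mathbf 1$, and so $\beta'=\beta$. Now $u$ and $qu$ are both constant, and $\int q\,dF=1$ gives $q=1$.

**Step 3.** Prove nondegeneracy and (R). By (8), the matrix $X=\int fA^TdF$ is an affine function of $\xi$ that takes every value in $\mathbb R^{s\times r}$. So for almost every $\xi$, $X$ has rank $r$, which implies nondegeneracy. In case (b), $(X,\operatorname{diag}(\pi)B)$ also has rank $2r$ for almost every $\xi$.

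Let (4) hold, and put $\dot C=(0,\dot B)$. For $\nu\perp V$ we get $\nu^T\{\operatorname{diag}(\ell)C-\dot C\}\bar A=0$. Lemma A.1, with $t=(\dot\beta,\dot B,\nu)$, shows that the columns of $\operatorname{diag}\{\ell(y)\}C-\dot C$ lie in $V$ for every $y$.

Taking differences in $y$ and using Lemma A.2, we obtain $\ell(y)=u(y)\mathbf 1+b$. The first column shows that $b\in V$. After moving a constant into $u$, we may write $b=B\kappa$ with $\kappa\in\mathbb R^r$. In case (a), $\dot\beta=0$ and we may take $\kappa=0$.

Let $\lambda\perp L$ satisfy $\lambda^T\mathbf 1=1$. Multiplying the first relation in (4) by $\lambda^T$ gives

$$h+u=\lambda^T\{\dot C-\operatorname{diag}(b)C\}\bar A=\tau^TA$$

for some $\tau\in\mathbb R^r$. There is no constant term because $\lambda^Tb=0$. The second relation in (4) now reads

$$X\tau+\operatorname{diag}(\pi)B\kappa=0. \tag{10}$$

The rank conditions give $\tau=\kappa=0$. Hence $\ell=u\mathbf 1$, and $\sum_jf_j\ell_j=0$ gives $u=0$. It follows that $\dot\beta=0$ and $h=0$. □

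PROOF OF THEOREM 2. Since the odds are positive, we may take $A>0$ and $B_j>0$. Nondegeneracy is immediate. Let $\Lambda_j(y)$ denote the probability in (5), with $\alpha_0=-\infty$, $\alpha_s=\infty$, $\Lambda_0=0$ and $\Lambda_s=1$. Then

$$f_j=\Lambda_j(1-\Lambda_{j-1})(1-e^{\alpha_{j-1}-\alpha_j}). \tag{11}$$

So $f_j$ extends to a meromorphic function of $y\in\mathbb C$ with no zeros. In this proof only, $\pi$ denotes the circle constant. The poles of $\Lambda_k$ are simple. They have real part $-\alpha_k/\gamma$, and their imaginary parts are the odd multiples of $\pi/|\gamma|$. Put

$$\zeta_k=-\alpha_k/\gamma+\mathrm i\pi/|\gamma|,\qquad k=1,\ldots,s-1.$$

Exactly two components of $f$, namely $f_k$ and $f_{k+1}$, have a pole at $\zeta_k$. Define $\zeta'_l$ in the same way for $f'$ when $\gamma'\ne0$.

**Step 1.** Derive restrictions from the poles. The first relation in (7) says that

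$$q\,f'\circ(\mathbf 1+AB)=f\circ(\mathbf 1+A'B') \tag{12}$$

for some $B'\in\mathbb R^s$ and some real function $A'$. Hence every $4\times4$ minor of $(f',f'\circ B,f,f\circ B')$ vanishes on the support of $F$. By the identity theorem it vanishes on $\mathbb C$. Laplace's expansion gives, for any four rows,

$$\sum\pm f'_if'_j(B_i-B_j)\,f_{i'}f_{j'}(B'_{i'}-B'_{j'})\equiv0, \tag{13}$$

where the sum is over the six pairs $\{i,j\}$ and $\{i',j'\}$ is the complementary pair. If $B'$ is constant on three rows, the minor of $(f',f'\circ B,f)$ on those rows also vanishes:

$$\sum\pm f'_if'_j(B_i-B_j)\,f_{i'}\equiv0. \tag{14}$$

We draw three conclusions. In each, a single term has a pole of the highest order, and we use that the $B_j$ are distinct.

(P1) If $f'$ has no pole at $\zeta_k$, or if $\zeta_k=\zeta'_l$ with $|k-l|\ge2$, then $B'_k=B'_{k+1}$. To see this, use (13) on rows $k,k+1$ and two other rows, taken to be $l,l+1$ in the second case.

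(P2) If $f$ has no pole at $\zeta'_l$, then $B'$ is constant outside $\{l,l+1\}$ but is not a constant vector. For the first claim, use (13) on rows $l,l+1$ and any two others. For the second, use (14) on rows $l,l+1$ and one other.

(P3) If $f'$ has no pole at $\zeta_k$, then $B'$ is not constant on any three rows of which exactly one belongs to $\{k,k+1\}$. This follows from (14).

**Step 2.** Show that $\gamma'=\gamma$ when $s\ge5$. If $|\gamma'|>|\gamma|$, then $f$ has no pole at any $\zeta'_l$. By (P2) with $l=1$ and $l=s-1$, $B'$ is constant on $\{3,\ldots,s\}$ and on $\{1,\ldots,s-2\}$. These sets overlap, so $B'$ is constant, contrary to (P2).

If $|\gamma'|<|\gamma|$, then $f'$ has no pole at any $\zeta_k$. By (P1), $B'$ is constant, contrary to (P3).

Suppose that $\gamma'=-\gamma$. The real parts of the $\zeta_k$ and of the $\zeta'_l$ are then ordered in opposite directions. So we cannot have both $\zeta_1\in\{\zeta'_1,\zeta'_2\}$ and $\zeta_{s-1}\in\{\zeta'_{s-2},\zeta'_{s-1}\}$. By (P1), either $B'_1=B'_2$ or $B'_{s-1}=B'_s$. Reversing the categories if necessary, assume that $B'_1=B'_2$.

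Let $\gamma y\to\infty$ along the real line. By (11), $\rho_1\to0$ and $\rho_s\to\infty$, while $\rho_2$ and $\rho_3$ have finite positive limits. Divide (13) on rows $1,2,3,s$ by $f_1f_2f_3f_s\rho_s$ and take the limit. This gives $(B_2-B_s)(B'_1-B'_3)=0$, so $B'$ is constant on rows $1,2,3$. The left side of (14) on these rows, divided by $f_1f_2f_3$, then tends to a nonzero multiple of $B_2-B_3$. This is a contradiction.

**Step 3.** Show that $\alpha'=\alpha$ when $s\ge6$. Otherwise the sets $\{\zeta_k\}$ and $\{\zeta'_l\}$ differ. They have the same size, so some $\zeta_k$ is not a pole of $f'$ and some $\zeta'_l$ is not a pole of $f$. For any such pair, (P2) shows that $B'$ is constant outside $\{l,l+1\}$.

If $k\ne l$, the complement of $\{l,l+1\}$ contains one of $k,k+1$ and at least $s-4\ge2$ rows outside $\{k,k+1\}$. This contradicts (P3). So $k=l$ for every such pair. Each set therefore has just one unmatched point, with the same index $l$, and $\alpha'_j=\alpha_j$ for $j\ne l$.

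For $j\notin\{l,l+1\}$ we now have $f'_j=f_j$, and (12) gives $q(1+AB_j)=1+A'B'_j$. The right side is the same for all these $j$, while the left side is not. This is again a contradiction.

**Step 4.** Show that $q=1$. As $\beta'=\beta$, (12) gives $A'B'=(q-1)\mathbf 1+qAB$. The vectors $\mathbf 1$ and $B$ are linearly independent and $qA>0$. Hence $(q-1)/(qA)$ is a constant, and $q-1$ has a constant sign. Since $\int q\,dF=1$, we get $q=1$. This proves (I).

**Step 5.** Prove (R). By (4), $\ell+A(\ell\circ B-\dot B)\in\operatorname{span}(\mathbf 1,B)$. So every $4\times4$ minor of $(\ell,\ \ell\circ B-\dot B,\ \mathbf 1,\ B)$ vanishes identically. By (11),

$$\ell_j=(\dot\alpha_j+\dot\gamma y)(1-\Lambda_j)-(\dot\alpha_{j-1}+\dot\gamma y)\Lambda_{j-1}+\text{a constant depending on }j.$$

At $\zeta_k$, only $\ell_k$ and $\ell_{k+1}$ can have poles, and both have residue $\varrho=-(\dot\alpha_k+\dot\gamma\zeta_k)/\gamma$. In the minor on rows $k,k+1,i,j$, the coefficient of $(y-\zeta_k)^{-2}$ is

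$$\pm\varrho^2(B_k-B_{k+1})(B_i-B_j).$$

Hence $\varrho=0$. Since $\zeta_k$ is not real, $\dot\alpha_k=\dot\gamma=0$ for every $k$. Thus $\ell=0$, and multiplying the first relation in (4) by $\lambda^T$ gives $h=(\lambda^T\dot B)A$. As $A>0$ and $\int h\,dF=0$, we get $h=0$. □

The same poles verify the claims about (5) made after Theorem 1. Let $s\ge3$. If $\rho=u(y)b$, all components of $\rho$ have the same order at each complex point. This forces $\Lambda_k$ and $\Lambda'_k$ to have the same poles for every $k$, and the ordering of the cutpoints then gives $\beta'=\beta$. If $\ell=u\mathbf 1+b$, all components of $\ell$ have the same residue at $\zeta_k$, so $\varrho=0$ and $\dot\beta=0$. Finally, if $\sum_jb_jf_j\equiv0$, the residues give $b_k=b_{k+1}$ for every $k$, so $b=0$.

PROOF OF THEOREM 3. (a) Since $F$ is continuous, there is a bounded $h\ne0$ with $\int hf\,dF=0$. For small $t$, put

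$$dF_t=(1+th)\,dF,\qquad \mathbf 1+o_t=(1+th)(\mathbf 1+o).$$

As $\mathbf 1\in L$, we have $o_t\in L$. So $(F_t,\beta,o_t)\in\mathcal M_r$, and its observed law does not depend on $t$. If $y$ is not in the span of the $f_j$, take $h$ to be its residual after projection on that span in $L^2(F)$. The mean then changes by $t\int h^2dF$.

(b) Here $L=\lambda^\perp$. For $(\dot\beta,\tau)\in\mathbb R^d\times\mathbb R^{s-1}$, put

$$\dot B=\mathbf 1\tau^T,\qquad h=\tau^TA-\lambda^T\{\ell\circ(\mathbf 1+o)\}.$$

The first relation in (4) holds. The second imposes $s$ linear equations on $d+s-1>s$ unknowns, so it has a nonzero solution. If $\dot\beta=0$ in this solution, then $h=\tau^TA\ne0$ by nondegeneracy.

(c) Since $2r>s$, equation (10) has a nonzero solution $(\tau,\kappa)$. Let $b=B\kappa$, and choose $\dot\beta$ with $\ell=u\mathbf 1+b$. Put $h=\tau^TA-u$ and $\dot B=\operatorname{diag}(b)B+\mathbf 1\tau^T$. The first expression in (4) equals $(\tau^TA)BA+B\kappa\in L$, and the second vanishes by (10). If both $\dot\beta$ and $h$ were zero, $b$ would be a constant vector in $L$. Nondegeneracy would then give $\kappa=0$, $u=0$ and $\tau=0$, a contradiction. □

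PROOF OF THEOREM 4. We proceed in five steps.

**Step 1.** Establish smoothness. The components of $p$ are bounded away from zero. Let $x$ be a positive probability vector with $c(y,x,\theta_0)=0$. Suppose that $a^T\Omega a=0$, and put $\nu=Na$. Then $\nu_jf_j/x_j^2$ equals some constant $t$ for all $j$. Multiplying by $x_j$ and summing gives $t=\nu^Tv=0$, so $a=0$.

By compactness, $\Omega$ is uniformly positive definite at the true values. By (iv), the truncation in $w$ is inactive near them. So $U$ has bounded derivatives of every order in $(x,\vartheta)$ when $\|x-p(y)\|$ and $\|\vartheta-\vartheta_0\|$ are below a fixed constant. In this region $\lambda^T(wv-\mathbf 1)=0$. Since $L^\perp=\operatorname{span}(\lambda)\oplus V^\perp$, it follows that

$$Q(wv-\mathbf 1)=wNc. \tag{15}$$

**Step 2.** Show that the linearized equations determine $\vartheta$. Suppose that $D\dot\vartheta=0$ almost everywhere and that the first $s$ entries of $E(\delta\,\partial m/\partial\vartheta^T)\dot\vartheta$ vanish. Take a smooth curve $\vartheta_t$ with velocity $\dot\vartheta$ and a smooth basis $B_t$ of $L_t$, and keep $x=p(y)$ fixed. By (15),

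$$w_tv_t-\mathbf 1=B_tA_t+w_tN_tc_t,$$

with $A_t$ smooth in $t$. The last term has derivative zero at $t=0$. Differentiation therefore gives (4) with $h=\dot w/w$.

By (R), $\dot\beta=0$ and $h=0$. Then $Q\dot BA=0$, and nondegeneracy gives $Q\dot B=0$. This means that $L_t$ has zero velocity, so $\dot\theta=0$. If the last entry of $E(\delta\,\partial m/\partial\vartheta^T)\dot\vartheta$ also vanishes, then $P(Z\in J)\dot\psi=0$, so $\dot\vartheta=0$.

**Step 3.** Show that $\tilde\vartheta-\vartheta_0=o_p(n^{-1/4})$. Let $T_n^0$ be $T_n$ with $p$ in place of $\hat p$. Conditioning on the other half sample and using (v), we get $\mathbb P_n\delta\|\hat p-p\|^2=o_p(n^{-1/2})$. Near $x=p(y)$, the functions $w$ and $v$ are Lipschitz in $x$, uniformly over $\Theta$. Hence $\sup_\Theta|T_n-T_n^0|=o_p(n^{-1/4})$. Since $T_n^0(\theta_0)=O_p(n^{-1/2})$, we obtain $T_n^0(\tilde\theta)=o_p(n^{-1/4})$.

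By the uniform law of large numbers, $T_n^0$ converges uniformly to a continuous function. By (I), this function vanishes only at $\theta_0$. So $\tilde\theta\to_p\theta_0$.

Taylor expansion, (15) and Step 2 give a constant $\eta>0$ such that, with probability tending to one,

$$T_n^0(\theta)\ge\eta\|\theta-\theta_0\|-O_p(n^{-1/2})$$

uniformly in a fixed neighborhood of $\theta_0$. This proves the rate for $\tilde\theta$. The rate for $\tilde\psi$ follows from Lipschitz continuity in $(x,\theta)$.

**Step 4.** Derive the expansion. At the true values,

$$E(c^\dagger\mid Y,\delta=1)=0,\qquad E(c^\dagger c^{\dagger T}\mid Y,\delta=1)=\Omega,\qquad E(U_2c^{\dagger T}\mid Y,\delta=1)=0, \tag{16}$$

the last by the choice of $\Delta$. Also $EU=0$ and $G=E\delta(\partial m/\partial\vartheta^T-\Delta D)$.

To see that $\Gamma$ is nonsingular, suppose that $a^TU_2=0$ almost surely. Each event $\{\delta=0,Z=j\}$ has positive probability, so $a_1=\cdots=a_s=0$. Taking the conditional mean given $Y$ and $\delta=1$ gives $a_{s+1}w(Y-\psi)f_J=0$. Hence $a=0$.

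From (16),

$$\mathcal I=E(\delta D^T\Omega^{-1}D)+G^T\Gamma^{-1}G=K\,E\frac{\partial U}{\partial\vartheta^T}.$$

This matrix is positive definite by Step 2.

For $x$ near $p(y)$, Taylor's formula at $\vartheta_0$ gives

$$c(x)+c_x(x)(p-x)=O(\|x-p\|^2),\qquad m(x)+m_x(x)(p-x)=m(p)+O(\|x-p\|^2).$$

Thus, given the half sample used to fit $\hat p$, the variable $\omega\{U(\vartheta_0,\hat p)-U(\vartheta_0,p)\}$ has both mean and second moment of order $\int\|\hat p-p\|^2d\mu$. By (v) and Chebyshev's inequality,

$$\mathbb P_nU(\vartheta_0,\hat p)=\mathbb P_nU(\vartheta_0,p)+o_p(n^{-1/2}).$$

Next, Taylor expansion in $\vartheta$ gives

$$\mathbb P_nU(\tilde\vartheta,\hat p)=\mathbb P_nU(\vartheta_0,\hat p)+\mathbb P_n\frac{\partial U}{\partial\vartheta^T}(\tilde\vartheta,\hat p)(\tilde\vartheta-\vartheta_0)+O_p(\|\tilde\vartheta-\vartheta_0\|^2).$$

The remainder is $o_p(n^{-1/2})$ by Step 3. Substitute this in (6). Since $\hat K\to_pK$ and $\hat{\mathcal I}\to_p\mathcal I$, the stated expansion follows. The central limit theorem gives the limit law.

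**Step 5.** Prove efficiency when $\omega\equiv1$. Consider a path in $\mathcal M_r$ of the form described after (4), with score $\sigma$ and velocity $\dot\vartheta$. Differentiate $E_tU(\vartheta_t,p_t)=0$. By Step 4, the change in $p$ has no first-order effect. Hence $E(S\sigma)=-\mathcal I\dot\vartheta$, so $-\mathcal I^{-1}S$ is a gradient of $\vartheta$. It remains to show that the components of $S$ are scores in $\mathcal M_r$.

The function $S$ is bounded. For a small vector $t$, let $(\mu_t,p_t,\pi_t)$ describe the observed law with density $1-S^Tt$ relative to the true one. Let $v_t,w_t,c_t,m_t$ and $Q_t$ be evaluated at $(p_t,\vartheta_0+t)$. By (16),

$$E(c^\dagger S^T\mid Y,\delta=1)=D,\qquad E(m^\dagger S^T)=G+E(\delta\Delta D)=E\Big(\delta\frac{\partial m}{\partial\vartheta^T}\Big).$$

So the first-order effects of changing the law and changing $\vartheta$ cancel. Uniformly in $y$,

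$$c_t=O(\|t\|^2),\qquad \int m_t\,d\mu_t=(\pi_t^T,0)^T+O(\|t\|^2). \tag{17}$$

Let $dF_t$ be $w_t\,d\mu_t$ normalized to a probability measure. Let $o_t=(\mathrm{Id}-Q_t)(w_tv_t-\mathbf 1)$, and take $\beta_t$ from $\vartheta_0+t$. For small $t$, this triple belongs to $\mathcal M_r$. By (15) and (17), its observed law has relative density $1-S^Tt+O(\|t\|^2)$, uniformly. Its score is therefore $-S$.

The gradient thus lies in the tangent space and is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient [van der Vaart (1998), Lemma 25.23]. □

PROOF OF THEOREM 5. We have

$$\hat\vartheta^*-\hat\vartheta=-\hat{\mathcal I}^{-1}(\mathbb P_n^*-\mathbb P_n)\hat S.$$

By (v) and the preceding proof, $\max_i\|\hat S_i-S_i\|=o_p(1)$. Hence the sample covariance of the $\omega_i\hat S_i$ converges in probability to $E_s(\omega^2SS^T)$, which proves the first claim. These vectors are uniformly bounded with probability tending to one. The second claim follows from the Lindeberg central limit theorem, applied conditionally on the sample. □
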